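# Discounted Monotone Multiple Stopping POMDPs: Reduced Models Whose Size Is Independent of the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large a surrogate model must be in order to schedule $L$ stops on a hidden Markov chain with loss at most $\varepsilon$. We assume that the transition and observation matrices are totally positive of order 2 (TP2) and unaffected by the actions, that the stop reward is monotone and bounded by one, and that the discount factor is below one. We obtain four results.

i) For a fixed discount factor, every such model reduces to a TP2 model with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ states and $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ observation symbols, whatever its original size. An optimal policy of the reduced model is $\varepsilon$-optimal in the original one. One reduced model serves every prior and every $L$.

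ii) Among reductions that merge states and merge symbols, both rates are optimal up to the logarithms.

iii) No size-independent bound exists if the observations are only stochastically increasing in the state.

iv) Low rank copositive bounds cannot give such a guarantee. For a tridiagonal chain with $S$ states they stay far apart until the rank reaches $S/6$.

## 1 Introduction

In a multiple stopping problem, a decision maker watches a random process and chooses up to $L$ times at which to collect a reward. When the process is a Markov chain seen through noise, the problem is a partially observed Markov decision process (POMDP), and the decisions depend on a posterior with one coordinate per hidden state.

Krishnamurthy, Aprem and Bhatt [1] use this model to place advertisements in live video, and derive threshold policies under total positivity. For large chains they propose replacing the transition matrix by low rank matrices that bound it in the copositive order. Their Theorem 2 gives the direction in which the optimal reward then moves. It leaves open a quantitative question: *how small can the surrogate be if the loss has to stay below $\varepsilon$?*

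We show that, under the assumptions of [1] and with discounting, the answer does not depend on the number of states or observations.

### Main results and Organization

Section 2 describes the model and Section 3 states the results. The proofs are in the appendices.

*1. Size-independent reduction:* For a fixed discount factor, Theorem 1 gives a surrogate with about $1/\varepsilon$ states and about $1/\varepsilon$ symbols. The guarantee covers the reward earned when the surrogate's filter is run on the true observations. No smoothness, mixing or observability is assumed.

*2. Sharpness:* Theorem 2 shows that merging states or symbols cannot go below order $1/\varepsilon$. Theorem 3 shows that TP2 observations cannot be weakened to stochastically increasing ones.

*3. Limits of copositive bounds:* Theorem 4 shows that, for tridiagonal chains, uniformly tight copositive bounds need rank proportional to the number of states.

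*4. Construction:* Algorithm 1 in Section 4 builds the surrogate by solving three linear systems. It does not solve the POMDP.

### Context and Related Literature

Multiple stopping of a partially observed chain was studied by Nakai [2]. Monotonicity of POMDP value functions in the likelihood ratio order is due to Lovejoy [3], whose induction we use in Lemma 3.

Two works are closest to ours. Krishnamurthy and Rojas [4] introduced the low rank copositive bounds used in [1]. They minimize a nuclear norm subject to a tolerance on one-step predictions, so the rank is an output of the optimization. Kara, Bayraktar and Yüksel [5] merge hidden states, and also observations, in general POMDPs. Their bound for merged states is proportional to the cell diameter. It requires a Lipschitz cost, an observation kernel that is Lipschitz in total variation, and a transition kernel whose Wasserstein Lipschitz constant is less than the reciprocal of the discount factor. Total positivity bounds none of these constants. Other approaches quantize the belief space [6] or compress it linearly [7]. We know of no earlier size-independent reduction that rests on order structure alone.

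For fully observed problems, state aggregation is classical [8], and level sets of monotone functions underlie the approximation schemes of [9]. Our prior-free binning is related in spirit to Birgé's histograms for monotone densities [10]. The additional difficulty under partial observation is that two states with nearly equal rewards can differ greatly in how easily they are mistaken for a third.

## 2 Multiple stopping and stochastic dynamic programming

### 2.1 POMDP formulation

A *model* is a triple $\mathcal M=(P,B,r)$. The chain $X_t$ on $\{1,\dots,S\}$ has transition matrix $P$ and initial law $\pi$. At each time $t\ge1$ it emits a symbol $Y_t\in\mathcal Y\subseteq\{0,1,2,\dots\}$ with law $B(X_t,\cdot)$. The alphabet may be infinite, as it is for Poisson counts.

At each time $t\ge0$ the decision maker, knowing $Y_1,\dots,Y_t$, either stops ($u=1$) and earns $\rho^t r(X_t)$, or continues ($u=2$) and earns nothing. At most $L$ stops are allowed. The actions affect neither $P$ nor $B$. Throughout,
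$$0<\rho<1,\qquad H=\frac1{1-\rho},\qquad G=(I-\rho P)^{-1},\qquad m=Gr,\qquad h=Gm .$$
A prime denotes transposition, $e_x$ is the point mass at $x$, and $\operatorname{osc}(f;A)=\max_Af-\min_Af$. The word "increasing" is meant weakly.

### 2.2 Belief state

A surrogate may receive an observation that it considers impossible, so its filter has to be defined in that case too. Let $I(y)=\{x:B(x,y)>0\}$, and call $y$ *active* if $I(y)\neq\emptyset$. For an active $y$, let $d$ be the least distance between $I(y)$ and the support of $P'\pi$. Define the probability vector
$$T(\pi,y)(j)\ \propto\ B(j,y)\sum_{i:\,|i-j|=d}(P'\pi)(i). \tag{1}$$
Put $\sigma(\pi,y)=\sum_jB(j,y)(P'\pi)(j)$. If $\sigma(\pi,y)>0$, then $d=0$ and (1) is Bayes' rule. Otherwise (1) moves the belief to the nearest states that can emit $y$.

### 2.3 Stochastic dynamic programming

The optimal value with $l$ stops left satisfies $V(\pi,0)=0$ and, for $l\ge1$, $V(\pi,l)=\max_uQ(\pi,l,u)$, where
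$$
\begin{aligned}
Q(\pi,l,1)&=r'\pi+\rho\sum_y\sigma(\pi,y)V(T(\pi,y),l-1),\\
Q(\pi,l,2)&=\rho\sum_y\sigma(\pi,y)V(T(\pi,y),l).
\end{aligned}\tag{2}
$$
The *filter policy* $\mu^\xi$ starts from the belief $\xi$, updates it by (1), and takes an action maximizing $Q$, with a fixed rule for ties. It is optimal when the prior is $\xi$.

## 3 Model reduction: Main results

### 3.1 Assumptions

A nonnegative matrix is TP2 if all its $2\times2$ minors are nonnegative. We call a model *monotone* if:

- **(A1)** $P$ is TP2.
- **(A2)** $B$ is TP2.
- **(A3′)** $r$ is increasing and $|r|\le1$.

*Discussion of Assumptions:* We number the states from worst to best, which reverses the convention of [1]. Conditions (A1) and (A2) are those of [1]. The third condition there is that $(I-\rho P)r$ be monotone, which implies (A3′) after scaling [1, Proposition 1].

### 3.2 Main Result 1: A reduced model of size independent of $S$

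**Theorem 1.** *Let $\mathcal M$ be monotone, let $0<\varepsilon\le1$, and put $\gamma=\log(eH/\varepsilon)$. There is a monotone model $\tilde{\mathcal M}$ with $R$ states and $M$ symbols, where*
$$R\le 2000\,\frac{H^4\gamma}{\varepsilon},\qquad M\le10^4\,\frac{H^2\gamma^2}{\varepsilon},$$
*and there are increasing maps $\phi$ and $q$ from the states and symbols of $\mathcal M$ to those of $\tilde{\mathcal M}$, with the following properties. For every $L$ and every prior $\pi$, with image $\tilde\pi$ under $\phi$:*

**A.** *The optimal values satisfy $|V(\pi,L)-\tilde V(\tilde\pi,L)|\le\varepsilon$.*

**B.** *The filter policy of $\tilde{\mathcal M}$, started from $\tilde\pi$ and fed $q(Y_1),q(Y_2),\dots$, earns at least $V(\pi,L)-\varepsilon$ in $\mathcal M$.*

The proof is in Appendix C.

*Discussion:* A step of the reduced filter costs $O(R^2)$ operations. Neither this cost nor the cost of solving (2) for $\tilde{\mathcal M}$ grows with $S$.

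The observation laws of the two models need not be close. The proof rests instead on a trade-off. Where the observations are precise, their law changes rapidly with the state, but they confuse only states of similar value. Where they confuse states of very different value, total positivity limits how much their law can change. The variation of the observation law, weighted by the value at stake, is therefore bounded independently of $S$.

**Remark 1.** The proof uses the counter $l$ only as a record of past actions that determines whether stopping is allowed. The same $\tilde{\mathcal M}$ therefore serves problems with a deadline or a minimum spacing between stops, with (2) written for that record.

### 3.3 Main Result 2: Sharpness

A *scheduler* assigns a policy, possibly randomized, to each pair $(\pi,L)$. Its *loss* is the supremum over $(\pi,L)$ of its shortfall from $V(\pi,L)$.

**Theorem 2.** *For every $n\ge2$ there is a monotone model in which a scheduler has loss at least $\rho/(12n)$ in each of the following cases:*

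**A.** *It reads the prior only through its image under a fixed map of the states with fewer than $n$ values.*

**B.** *It reads the observations only through a fixed map with fewer than $n$ values.*

**Theorem 3.** *For every $n\ge2$ there is a model with $S=2n$ that satisfies (A1) and (A3′), has stochastically increasing rows $B(x,\cdot)$, and has the following property. Every scheduler that reads the prior only through fewer than $n$ fixed linear functionals has loss at least $\rho/4$.*

Both proofs are in Appendix D.

*Discussion:* For fixed $\rho$, Theorems 1 and 2 determine the worst-case numbers of merged states and merged symbols as $\varepsilon^{-1}$, up to logarithmic factors. Theorem 3 shows that first-order dominance can replace (A2) neither in Theorem 1 nor in any other linear compression of the belief. Both examples have $P=I$, so they also satisfy the stronger reward condition of [1].

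### 3.4 Main Result 3: Copositive bounds need large rank

The copositive relation $\underline P\preceq P\preceq\overline P$ serves in [1, 4] to guarantee
$$\underline P'\pi\ \le_r\ P'\pi\ \le_r\ \overline P'\pi\qquad\text{for every belief }\pi, \tag{3}$$
where $\le_r$ is the likelihood ratio order (Appendix A). We take (3) as its meaning. For matrices with zero entries, this amounts to imposing the copositivity conditions on all pairs of columns, not only adjacent ones.

**Theorem 4.** *Let $P$ be tridiagonal and TP2. Let $\underline P$ and $\overline P$ be stochastic matrices of rank less than $S/6$ that satisfy (3). Then there is a state $x$ from which, with probability one, $\underline P$ moves into $\{1,2\}$ and $\overline P$ moves into $\{S-1,S\}$. For every $B$ and every nonnegative increasing $r$, the corresponding optimal values satisfy*
$$\lim_{L\to\infty}\big[\overline V(e_x,L)-\underline V(e_x,L)\big]\ \ge\ \rho\,\big(r(S-1)-r(2)\big).$$

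The proof is in Appendix D.

*Discussion:* The chain fitted to viewer data in [1] is tridiagonal. For large chains of this kind, low rank copositive bounds are valid, but after one step they can span almost the whole state space. Theorem 1 avoids this by asking only for a small error in expected reward.

*Summary:* Monotone models admit reductions of size independent of $S$, at a nearly optimal rate in $\varepsilon$. The copositive order cannot in general supply them.

## 4 Algorithm for constructing the reduced model

Fix the parameters
$$\delta=\frac{\varepsilon}{120H^3},\qquad \beta=\frac{\varepsilon}{200H\gamma},\qquad \kappa=\frac{\varepsilon}{30H},\qquad \Lambda=2+2\log\frac1\delta\le12\gamma. \tag{4}$$
For an observation matrix $B$, define
$$F_x(y)=\sum_{v\le y}B(x,v),\qquad \bar F_x(y)=\sum_{v\ge y}B(x,v),$$
$$\lambda_x(y)=\frac{B(x,y)}{\max(F_x(y),\delta)}+\frac{B(x,y)}{\max(\bar F_x(y),\delta)} .$$
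The *trimmed* matrix $B^\circ$ is obtained by conditioning row $x$ on the set
$$K_x=\{y:F_x(y)\ge\delta,\ \bar F_x(y)\ge\delta\}.$$
A function of $y$ evaluated at a set means its sum over that set.

**Algorithm 1.**

1. Compute $m$ and $h$. Put $\Delta_1=0$, $\Delta_k=m(k)-m(k-1)$ for $k\ge2$, and $\nu(y)=\sum_k\Delta_k\lambda_k(y)$.

2. Divide $\mathcal Y$ into *bins*. Starting from the least uncovered symbol, take the longest interval $J$ with $\nu(J)\le\beta$, or that symbol alone if its weight exceeds $\beta$. Let $\hat B(x,J)=B(x,J)$ be the matrix whose symbols are the bins.

3. Let $C=\hat B^\circ$. For each symbol $y$ of $\hat B$, let $w(y)$ be the oscillation of $h$ on $\{x:C(x,y)>0\}$, or $0$ if that set is empty. Put
$$\Psi(x)=\sum_{z<x}\sum_yw(y)\,|\hat B(z+1,y)-\hat B(z,y)|,$$
$$\Phi=G(r+h+\Psi)+Hh+H^2m .$$

4. Group the states into *cells* according to the integer part of $(\Phi(x)-\Phi(1))/\kappa$. Let $\phi(x)$ be the least state in the cell of $x$.

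5. The states of $\tilde{\mathcal M}$ are the values of $\phi$. Set
$$\tilde P(z,z^*)=\sum_{x:\,\phi(x)=z^*}P(z,x),\qquad \tilde r(z)=r(z),$$
and let $\tilde B(z,\cdot)$ be the average of the rows of $C$ over the cell of $z$.

6. The symbols of $\tilde{\mathcal M}$ are the bins that are active for $C$. Let $q(y)$ be the active bin nearest to the bin containing $y$, with ties broken downward.

For finite $\mathcal Y$ this takes $O(S^3+S|\mathcal Y|)$ arithmetic operations. It involves neither $L$ nor the prior.

## 5 Conclusion

For discounted monotone multiple stopping problems, the accuracy and the discount factor alone bound the size of an adequate model. At a fixed discount factor, about $1/\varepsilon$ merged states and symbols suffice, and that many can be necessary.

The logarithms and the powers of $H$ in Theorem 1 are not claimed to be optimal. Theorem 2 does not exclude better rates for general linear compressions. The reduced POMDP must still be solved, and Theorem 1 does not assert that this takes time polynomial in $1/\varepsilon$.

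## Appendix A: Preliminaries and Definitions

### A.1 Likelihood ratio order

Write $\xi\le_r\eta$ if $\xi(j)\eta(i)\le\xi(i)\eta(j)$ for all $i<j$. We use the following standard facts [11].

- The order $\le_r$ implies first-order stochastic dominance.
- By the Cauchy–Binet formula, TP2 matrices preserve $\le_r$.
- Selecting rows, rescaling rows, and adding together consecutive rows or consecutive columns all preserve TP2.

In a monotone model, $P$ and $G$ therefore preserve increasing vectors. So $m$ and $h$ are increasing, with oscillations at most $2H$ and $2H^2$.

**Lemma 1.** *In a monotone model, $T(\xi,y)$ is supported on $I(y)$. If $\xi\le_r\eta$ and $y\le v$ are active, then $T(\xi,y)\le_rT(\eta,v)$.*

*Proof.* The first claim is clear from (1). For $0<\theta<1$ the matrix $(\theta^{|i-j|})$ is positive and TP2. Define
$$T_\theta(\xi,y)(j)\propto B(j,y)\sum_i\theta^{|i-j|}(P'\xi)(i).$$
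The vectors of sums on the right are ordered for $\xi$ and $\eta$. Multiplying their inequalities by $B(j,y)B(i,v)\le B(i,y)B(j,v)$, for $i<j$, gives $T_\theta(\xi,y)\le_rT_\theta(\eta,v)$. Finally, $T_\theta\to T$ as $\theta\to0$. ∎

### A.2 Trimming

An interval $J$ of symbols *straddles* the state $k$ if $B^\circ(a,J)>0$ and $B^\circ(b,J)>0$ for some states $a<k\le b$.

**Lemma 2.** *Let $B$ be TP2.*

*(a) The matrix $B^\circ$ is TP2, has finitely many active symbols, and satisfies $B^\circ\le2B$. Corresponding rows of $B$ and $B^\circ$ are within $\ell_1$ distance $4\delta$.*

*(b) For every $x$, $\sum_y\lambda_x(y)\le\Lambda$.*

*(c) If $J$ straddles $k$, then $B(x,J)\le\lambda_j(J)$ for every state $x$ and every $j$ between $x$ and $k$ inclusive.*

*(d) If $\{y\}$ straddles $k$, then $\sum_{x<S}|B(x+1,y)-B(x,y)|\le2\lambda_k(y)$.*

*Proof.* Note that $F_x(y)$ decreases in $x$ and $\bar F_x(y)$ increases in $x$.

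(a) Each $K_x$ is a finite interval with $B(x,K_x)\ge1-2\delta$, and its endpoints increase with $x$. Hence the indicator of $y\in K_x$ is TP2, and so is its entrywise product with $B$. The remaining claims follow from $B(x,K_x)\ge1-2\delta\ge1/2$.

(b) Each of the two sums is at most $\int_0^1ds/\max(s,\delta)=1+\log(1/\delta)$.

(c) Let $J^\downarrow$ consist of $J$ and all smaller symbols, and let $J^\uparrow$ consist of $J$ and all larger ones. Summing TP2 inequalities gives
$$
\begin{aligned}
B(x,J)B(j,J^\downarrow)&\le B(j,J)B(x,J^\downarrow)&&(x\le j),\\
B(x,J)B(j,J^\uparrow)&\le B(j,J)B(x,J^\uparrow)&&(x\ge j).
\end{aligned}\tag{A.1}
$$
Since $J$ meets $K_b$ and $K_a$, we have $B(j,J^\downarrow)\ge\delta$ for $j\le k$ and $B(j,J^\uparrow)\ge\delta$ for $j\ge k$. If $x\le j\le k$, then
$$B(x,J)\le\frac{B(j,J)}{B(j,J^\downarrow)}\le\lambda_j(J),$$
because $B(j,J^\downarrow)\ge\max(F_j(y),\delta)$ for all $y\in J$. The case $k\le j\le x$ is symmetric.

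(d) For $x\ge k$ we have $\bar F_x(y)\ge\delta$, as in (c). Write $B(x,y)=\alpha_x\bar F_x(y)$. By (A.1), $\alpha_x$ decreases in $x$, so
$$|B(x+1,y)-B(x,y)|\le(\alpha_x-\alpha_{x+1})+\alpha_k\big(\bar F_{x+1}(y)-\bar F_x(y)\big).$$
The sum over $x\ge k$ is at most $2\alpha_k=2B(k,y)/\bar F_k(y)$. Symmetrically, the sum over $x<k$ is at most $2B(k,y)/F_k(y)$. Both denominators are at least $\delta$. ∎

We also need a crude perturbation bound. Suppose two observation matrices have corresponding rows within $\ell_1$ distance $4\delta$. On a common state path, their observations can be coupled to agree up to time $t$ with probability at least $1-2\delta t$. The expected rewards of any one policy in the two models therefore differ by at most
$$\sum_t2\delta t\rho^t\le2\delta H^2. \tag{A.2}$$

## Appendix B: Value iteration and robustness of the filter policy

**Lemma 3.** *In a monotone model, if $\xi\le_r\eta$, then*
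$$0\le Q(\eta,l,u)-Q(\xi,l,u)\le m'(\eta-\xi).$$
*The same bounds hold for $V$.*

*Proof.* Put $\mathcal K\varphi(\pi)=\sum_y\sigma(\pi,y)\varphi(T(\pi,y))$. If $\varphi$ is increasing for $\le_r$, so is $\mathcal K\varphi$. This follows from Lemma 1 and $\sigma(\xi,\cdot)\le_r\sigma(\eta,\cdot)$.

Write $U_l(\pi)=m'\pi-V(\pi,l)$. Since $m=r+\rho Pm$,
$$m'\pi-Q(\pi,l,1)=\rho\,\mathcal KU_{l-1}(\pi),\qquad m'\pi-Q(\pi,l,2)=r'\pi+\rho\,\mathcal KU_l(\pi).$$
By these identities and (2), a step of value iteration preserves the property that all the functions $V(\cdot,l)$ and $U_l$ are increasing. The property holds for the initial choice $V=0$, and hence in the limit. The same identities then give the claim for $Q$. ∎

The next lemma bounds the cost of a wrong initial belief, even one that gives the true state no weight.

**Lemma 4.** *In a monotone model, let $\xi$ be supported on $\{a,\dots,b\}$ and let $a\le x\le b$. If $X_0=x$, the policy $\mu^\xi$ with $l$ stops earns at least $V(e_x,l)-(h(b)-h(a))$.*

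*Proof.* Run (1) on the same observations from $e_a,e_x,\xi,e_b$, obtaining $\pi_t^a,\pi_t^x,\pi_t^\xi,\pi_t^b$. By Lemma 1, both $\pi_t^x$ and $\pi_t^\xi$ lie between $\pi_t^a$ and $\pi_t^b$ in the order $\le_r$.

Let $u_t$ and $l_t$ be the action and the counter of $\mu^\xi$. The true posterior is $\pi_t^x$. Telescoping (2) shows that the shortfall of the policy equals
$$\mathbb E_x\sum_t\rho^t\big[V(\pi_t^x,l_t)-Q(\pi_t^x,l_t,u_t)\big].$$
The bracket vanishes if $l_t=0$. Otherwise let $u^*$ be optimal at $\pi_t^x$, and suppress $l_t$. Since $u_t$ is optimal at $\pi_t^\xi$, the bracket is at most
$$\big[Q(\pi_t^x,u^*)-Q(\pi_t^\xi,u^*)\big]+\big[Q(\pi_t^\xi,u_t)-Q(\pi_t^x,u_t)\big].$$
By Lemma 3, this does not decrease if we replace $\pi_t^\xi$ by $\pi_t^a$ in the first term and by $\pi_t^b$ in the second. The result is at most $m'(\pi_t^b-\pi_t^a)$, again by Lemma 3.

By Lemma 1, $m'\pi_t^b$ is an increasing function of $(Y_1,\dots,Y_t)$. The chains started at $x$ and at $b$ can be coupled so that their states and observations stay ordered. Hence
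$$\mathbb E_x\,m'\pi_t^b\le\mathbb E_b\,m'\pi_t^b=(P^tm)(b).$$
Likewise $\mathbb E_x\,m'\pi_t^a\ge(P^tm)(a)$. Summing with weights $\rho^t$ gives $h(b)-h(a)$. ∎

We next bound the cost of a wrong model.

**Lemma 5.** *Let $\mathcal M_i=(P_i,B_i,r_i)$, $i=1,2$, be monotone models with the same active symbols. Let $(X_t^1,X_t^2)$ be a Markov chain in which, given the current pair, $X_{t+1}^i$ has law $P_i(X_t^i,\cdot)$. Let $\xi_i$ be the law of $X_0^i$. Then the filter policy $\mu^{\xi_1}$ of $\mathcal M_1$, used in $\mathcal M_2$ with prior $\xi_2$, earns at least*
$$V_1(\xi_1,L)-\sum_{t\ge0}\rho^t\,\mathbb E\,c(X_t^1,X_t^2),$$
*where*
$$c(x_1,x_2)=|r_1(x_1)-r_2(x_2)|+\sum_y\big(B_2(x_2,y)-B_1(x_1,y)\big)^+\operatorname{osc}\big(h_1;I_1(y)\cup\{x_1\}\big).$$

*Proof.* Given the two state paths, draw the observations $Y_t^i\sim B_i(X_t^i,\cdot)$ independently. Let $W_s$ be the expected reward of the policy when it is fed
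$$Y_1^2,\dots,Y_s^2,Y_{s+1}^1,Y_{s+2}^1,\dots$$
and a stop at time $t$ pays $\rho^tr_1(X_t^1)$. Then $W_0=V_1(\xi_1,L)$. The limit of $W_s$ differs from the reward in $\mathcal M_2$ by at most $\sum_t\rho^t\,\mathbb E|r_1(X_t^1)-r_2(X_t^2)|$.

To compare $W_{s-1}$ and $W_s$, condition on both chains up to time $s$ and on the observations up to time $s-1$. This fixes the states $(x_1,x_2)$ at time $s$, the policy's belief $\xi$ at time $s-1$, and the number $l$ of stops left at time $s$.

If the symbol $y$ is fed at time $s$, the policy continues as $\mu^{T(\xi,y)}$. In both experiments it then faces $\mathcal M_1$ started at $x_1$. Its remaining reward is therefore $\rho^s(V_1(e_{x_1},l)-d_y)$, where, by Lemmas 1 and 4,
$$0\le d_y\le\operatorname{osc}\big(h_1;I_1(y)\cup\{x_1\}\big).$$
The conditional contribution to $W_{s-1}-W_s$ is $\rho^s\sum_y(B_2(x_2,y)-B_1(x_1,y))\,d_y$. Discard the negative terms, take expectations, and sum over $s\ge1$. ∎

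## Appendix C: Proof of Theorem 1

### C.1 Size and monotonicity of the reduced model

By Lemma 2(b), $\nu(\mathcal Y)\le2H\Lambda$. Any two consecutive bins have total weight greater than $\beta$. Thus
$$M\le1+4H\Lambda/\beta\le1+9600H^2\gamma^2/\varepsilon .$$

The matrix $\hat B$ is TP2. With straddling defined for $\hat B$,
$$w(y)=\sum_{k:\ \{y\}\text{ straddles }k}\big(h(k)-h(k-1)\big).$$
Let $\hat\lambda$ denote the weights $\lambda$ computed for $\hat B$. Lemma 2(d) and (b) give the key estimate
$$\Psi(S)\le\sum_{k\ge2}\big(h(k)-h(k-1)\big)\sum_y2\hat\lambda_k(y)\le4\Lambda H^2. \tag{C.1}$$
Hence $\Phi$ is increasing with oscillation at most $(8+4\Lambda)H^3$. The cells are therefore intervals, and
$$R\le1+(8+4\Lambda)H^3/\kappa\le1+1680H^4\gamma/\varepsilon .$$
By the facts in A.1 and Lemma 2(a), $\tilde{\mathcal M}$ is monotone.

### C.2 Merging symbols

Let $\hat V$ be the value of $(P,\hat B,r)$. We claim that
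$$0\le V-\hat V\le4H\beta\Big(1+\log\frac{2H}\beta\Big)+4\delta H^2. \tag{C.2}$$
The left inequality holds because binning only restricts the available policies.

For the right inequality, work first in the monotone model $(P,B^\circ,r)$, with value $V^\circ$ and filter $T$, and disregard its inactive symbols. Fix $\pi$ and put
$$g_k(y)=\sum_{j\ge k}T(\pi,y)(j).$$
By Lemma 1, $g_k$ is increasing with values in $[0,1]$. Hence $\sum_J\operatorname{osc}(g_k;J)\le1$, where the sum is over bins.

Let $J$ be a bin of positive probability, $y_J$ its least active symbol, and $\pi_J$ the posterior given $Y_1\in J$. The belief $\pi_J$ is a mixture of beliefs that dominate $T(\pi,y_J)$. The inequalities defining $\le_r$ are linear in each argument, so $\pi_J\ge_rT(\pi,y_J)$. For $y\in J$, Lemma 3 now gives
$$V^\circ(T(\pi,y),l)-V^\circ(\pi_J,l)\le m'\big(T(\pi,y)-T(\pi,y_J)\big)\le\sum_k\Delta_k\operatorname{osc}(g_k;J).$$
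The expected loss from binning one observation is thus at most
$$\max_x\ \sum_k\Delta_k\sum_JB^\circ(x,J)\operatorname{osc}(g_k;J). \tag{C.3}$$

Suppose $\operatorname{osc}(g_k;J)>0$. Then $J$ is not a singleton, so $\nu(J)\le\beta$. Also $J$ straddles $k$, since otherwise $g_k$ would be identically $0$ or identically $1$ on $J$. Let $D(x,k)$ be the sum of $\Delta_j$ over all $j$ between $x$ and $k$ inclusive. By Lemma 2(c),
$$B(x,J)\,D(x,k)\le\sum_j\Delta_j\lambda_j(J)=\nu(J)\le\beta .$$
Since $B^\circ\le2B$, the quantity (C.3) is at most
$$\max_x\ 2\sum_{k:\,\Delta_k>0}\Delta_k\min\Big(1,\frac\beta{D(x,k)}\Big)\le4\int_0^{2H}\min\Big(1,\frac\beta s\Big)\,ds=4\beta\Big(1+\log\frac{2H}\beta\Big).$$
Here the sums over $k\ge x$ and over $k<x$ are each bounded by the integral, because its integrand is decreasing.

So the Bellman operator of the binned version of $(P,B^\circ,r)$ lowers $V^\circ$ by at most this amount, uniformly in $\pi$ and $l$. Iterating the operator shows that its fixed point is below $V^\circ$ by at most $H$ times this amount. Two applications of (A.2), one before binning and one after, remove the trimming and prove (C.2).

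### C.3 Merging states

Let $\mathcal M^C=(P,C,r)$, with value $V^C$. In this subsection $I(y)=\{x:C(x,y)>0\}$. The models $\mathcal M^C$ and $\tilde{\mathcal M}$ have the same active symbols, and $\tilde I(y)=\phi(I(y))$.

Write $\omega(g)$ for the largest oscillation of $g$ on a cell, and put $f=r+h+\Psi$. All summands of $\Phi$ and of $f$ are increasing, and so is $Gf-f$. Therefore
$$\omega(Gf)\le\kappa,\qquad\omega(\Psi)\le\kappa,\qquad\omega(h)\le\kappa/H,\qquad\omega(m)\le\kappa/H^2 .$$

**Rounding the chain.** Let $\tilde G=(I-\rho\tilde P)^{-1}$. For every increasing vector $g$, restricted to the reduced states where necessary,
$$0\le(Gg)(x)-(\tilde Gg)(\phi(x))\le H\,\omega(Gg). \tag{C.4}$$
To see this, put $p=Gg$. Then $p-\omega(p)\le p\circ\phi\le p$, and $\tilde Pp=P(p\circ\phi)$ on the reduced states. On those states, it follows that
$$g\le(I-\rho\tilde P)p\le g+\rho\,\omega(p).$$
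Apply the nonnegative matrix $\tilde G$, pass from $\phi(x)$ to $x$, and use $1+\rho H=H$.

In particular, $0\le m-\tilde m\le\kappa/H$ on the reduced states. The identity $h-\tilde h=(Gm-\tilde Gm)+\tilde G(m-\tilde m)$ then gives $0\le h-\tilde h\le2\kappa$ there. So for every state $x$,
$$0\le h(x)-\tilde h(\phi(x))\le3\kappa . \tag{C.5}$$

**The coupling.** Let $X_0\sim\pi$ and $\tilde X_0=\phi(X_0)$. Given $\tilde X_t\le X_t$, use a common quantile to draw $Z\sim P(\tilde X_t,\cdot)$ and $X_{t+1}\sim P(X_t,\cdot)$, so that $Z\le X_{t+1}$. Set $\tilde X_{t+1}=\phi(Z)$. This is a coupling of the kind required in Lemma 5, and $\tilde X_t\le X_t$ for all $t$.

**The cost of one step.** Fix a state $x$ and a reduced state $z\le x$. We bound the function $c$ of Lemma 5 at this pair, for both orderings of the two models. In either case, we claim that the oscillation attached to a symbol $y$ with positive coefficient is at most
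$$w(y)+h(x)-h(z)+3\kappa . \tag{C.6}$$

- If $\mathcal M_1=\mathcal M^C$, then $\tilde B(z,y)>0$, so $I(y)$ contains a state in the cell of $z$. Hence $\operatorname{osc}(h;I(y)\cup\{x\})\le w(y)+h(x)-h(z)+\omega(h)$.
- If $\mathcal M_1=\tilde{\mathcal M}$, then $x\in I(y)$, so $\operatorname{osc}(h;I(y)\cup\{z\})\le w(y)+h(x)-h(z)$. By (C.5), the oscillation of $\tilde h$ on $\phi(I(y)\cup\{z\})=\tilde I(y)\cup\{z\}$ exceeds this by at most $3\kappa$.

This proves (C.6).

For any state $v$ in the cell of $z$, the definition of $\Psi$, Lemma 2(a) and the bound $w\le2H^2$ give
$$
\begin{aligned}
\sum_yw(y)|C(x,y)-C(v,y)|&\le|\Psi(x)-\Psi(v)|+16\delta H^2\\
&\le\Psi(x)-\Psi(z)+\kappa+16\delta H^2 .
\end{aligned}
$$
Averaging over $v$ gives the same bound with $\tilde B(z,y)$ in place of $C(v,y)$. The positive coefficients in $c$ sum to at most one. For both orderings, therefore,
$$c\le f(x)-f(z)+4\kappa+16\delta H^2 .$$

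**The total cost.** By (C.4),
$$\sum_t\rho^t\,\mathbb E\big[f(X_t)-f(\tilde X_t)\big]=\mathbb E\big[(Gf)(X_0)-(\tilde Gf)(\phi(X_0))\big]\le H\kappa .$$
So Lemma 5 applies in both directions with error at most
$$\mathcal E=5H\kappa+16\delta H^3 .$$
One direction gives $\tilde V(\tilde\pi,L)\ge V^C(\pi,L)-\mathcal E$. The other shows that the reduced filter policy earns at least $\tilde V(\tilde\pi,L)-\mathcal E$ in $\mathcal M^C$. Consequently the two values differ by at most $\mathcal E$, and the reduced filter policy is $2\mathcal E$-optimal in $\mathcal M^C$.

### C.4 Adding the errors

The policy in part B reads the observations only through their bins. It therefore earns the same reward in $\mathcal M$ as in $(P,\hat B,r)$. By (A.2), passing from $\hat B$ to $C$ changes both its reward and the optimal value by at most $2\delta H^2$.

Together with (C.2) and the conclusion of Section C.3, this bounds the errors in both parts of the theorem by
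$$4H\beta\Big(1+\log\frac{2H}\beta\Big)+10H\kappa+40\delta H^3 .$$
With the parameters (4), $1+\log(2H/\beta)\le7\gamma$, and each of the three terms is at most $\varepsilon/3$. ∎

## Appendix D: Proofs of Theorems 2, 3 and 4

The first two proofs examine the decision at time $1$. Let $\pi_t$ be the true posterior, and put
$$V_\infty(\pi)=\sum_t\rho^t\,\mathbb E(r'\pi_t)^+ .$$
Stopping at every $t<L$ with $r'\pi_t>0$ shows that $V(\pi,L)\ge V_\infty(\pi)-\rho^LH$.

Suppose $P=I$, and put $c_y=\sum_x\pi(x)B(x,y)r(x)$. Consider a policy that stops at time $1$ with probability $a_y$ given $Y_1=y$. At every other time $t$ it earns at most $\rho^t\,\mathbb E(r'\pi_t)^+$. Its shortfall is therefore at least
$$\rho\sum_y\big(c_y^+-a_yc_y\big)-\rho^LH. \tag{D.1}$$
Each summand is nonnegative. Since the loss is a supremum over $L$, the last term can be made arbitrarily small.

### D.1 Proof of Theorem 2

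Label the states $0,1,\dots,n$. Let $P=I$, $r(0)=-1$, and $r(k)=1$ for $k\ge1$. Let $B(k,\cdot)$ be uniform on $\{k+1,\dots,2n\}$. This model is monotone.

For $1\le k\le n$, take the prior $\pi^k=\frac13e_0+\frac23e_k$. Then
$$c_y=-\frac1{6n}\quad(1\le y\le k),\qquad c_y\ge\frac1{6n}\quad(k<y\le 2n).$$

**A.** Two states $1\le j<k\le n$ are merged, so the scheduler uses the same policy for $\pi^j$ and $\pi^k$. At $y=k$, the summands in (D.1) for these two priors are at least $(1-a_k)/(6n)$ and $a_k/(6n)$. One of them is at least $1/(12n)$.

**B.** Two symbols $1\le j<k\le n$ are merged, so $a_j=a_k$. Under $\pi^j$, their summands in (D.1) total at least $1/(6n)$. ∎

### D.2 Proof of Theorem 3

Let $P=I$. Let $r=-1$ on $\{1,\dots,n\}$ and $r=1$ on $\{n+1,\dots,2n\}$. Let $B(x,\cdot)$ be uniform on $\{x,x+n\}$. These rows are stochastically increasing.

Given fewer than $n$ linear functionals, choose $v\in\mathbb R^n$ with $\|v\|_1=1$ such that all of them vanish on $(-v,v)$. The priors $(v^-,v^+)$ and $(v^+,v^-)$ differ by $(-v,v)$, so they receive the same policy.

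At the symbol $n+k$, for $1\le k\le n$, these priors give $c_{n+k}=v_k/2$ and $c_{n+k}=-v_k/2$ respectively. The two corresponding summands in (D.1) add up to $|v_k|/2$, whatever $a_{n+k}$ is. Summing over $k$ shows that one of the priors has shortfall at least $\rho/4-\rho^LH$. ∎

### D.3 Proof of Theorem 4

Let $j\le S-2$ and $|i-j|\ge2$, and take $\pi=(e_i+e_S)/2$. Since $P$ is tridiagonal, $(P'\pi)(j)=0$, while $(P'\pi)(k)>0$ for some $k\in\{S-1,S\}$. By (3),
$$(P'\pi)(k)\,(\overline P'\pi)(j)\le(P'\pi)(j)\,(\overline P'\pi)(k)=0 .$$
Thus $\overline P(i,j)=0$, and each of the first $S-2$ columns of $\overline P$ has at most three nonzero entries.

Those columns are spanned by fewer than $S/6$ of them. They therefore all vanish outside a set of fewer than $S/2$ rows. Every other row of $\overline P$ is supported on $\{S-1,S\}$.

By symmetry, fewer than $S/2$ rows of $\underline P$ fail to be supported on $\{1,2\}$. Some state $x$ is exceptional for neither matrix, which proves the first claim.

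For $r\ge0$, the two values at $e_x$ converge, as $L\to\infty$, to $\sum_t\rho^t(\overline P^{\,t}r)(x)$ and $\sum_t\rho^t(\underline P^tr)(x)$. Applying (3) to point masses gives $\underline Pg\le Pg\le\overline Pg$ for every increasing $g$. Since each $P^tr$ is increasing, induction gives
$$\underline P^tr\le P^tr\le\overline P^{\,t}r .$$
Every term in the difference of the two series is thus nonnegative, and the term $t=1$ is at least $\rho\,(r(S-1)-r(2))$. ∎
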